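# Optimal PAC Learning from the Crowd

Claude

*Autonomous unpublished manuscript*

## Abstract

Awasthi, Blum, Haghtalab and Mansour showed that a class with an efficient consistency oracle can be learned efficiently from a crowd in which an $\alpha$ fraction of the labelers are perfect and the others are arbitrary. Their algorithm uses $O(1/\alpha)$ expert labels and asks each labeler $O(1/\alpha)$ questions. Its label bound is at best $O(1/\alpha)$ times that of noise-free learning.

We show that this last factor need not multiply the VC dimension $d$. With the same order of expert labels and of questions per labeler, we learn efficiently from
$$O\Big(\frac d\epsilon+\frac{\log(1/\delta)}{\alpha\epsilon}\Big)$$
crowd labels, plus terms that are polylogarithmic in $1/\epsilon$. We prove a matching lower bound. We also determine how few questions per labeler suffice when the number of expert labels does not grow with $1/\epsilon$. The answer is $\Theta(1/\sqrt\alpha)$, and it becomes $\Theta\big(\frac1{\alpha\log(1/\alpha)}\big)$ if the total number of labels must be polynomial.

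## 1 Introduction

A learner who buys labels from a crowd spends three resources. It pays for every answer. It can give only a limited number of questions, called the *load*, to any one labeler. When reliable labelers are a minority, it also needs some answers from an expert, called *golden queries*. How much of each resource is needed to learn a good classifier? In particular, if only one labeler in a hundred is reliable, must every training example cost a hundred answers?

Awasthi et al. (2017) introduced a PAC model for such questions. An $\alpha$ fraction of the labelers agree with the target, and nothing is assumed about the rest. The learner reaches the hypothesis class through an oracle that fits correctly labeled data and tolerates no noise. By combining boosting with the collection of labels, they obtained a cost of $O(1/\alpha)$ per labeled example for small error rates.

We show that for large $d$ and small $\epsilon$, the cost per labeled example is an *absolute constant*, however small $\alpha$ is. The scarcity of perfect labelers is paid for once, in finding a short entrance test, and that payment does not scale with $d$.

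### 1.1 Overview of Results

Let $\mathcal F$ have VC dimension $d$ and an efficient consistency oracle. Noise-free learning to error $\epsilon$ with confidence $1-\delta$ takes $\Theta((d+\log\frac1\delta)/\epsilon)$ examples. Below, $\tilde O$ hides powers of $\log\frac{d}{\alpha\epsilon\delta}$. Our main result is the following.

**Theorem 4.6 (Informal)** *For every $\alpha$, the class $\mathcal F$ can be learned in polynomial time with $O(1/\alpha)$ golden queries, load $O(1/\alpha)$, and*
$$O\Big(\frac d\epsilon+\frac{\log(1/\delta)}{\alpha\epsilon}\Big)+\tilde O\Big(\frac d\alpha+\frac1{\alpha^3}\Big)$$
*queries to the crowd.*

The bound of Awasthi et al. (2017) has a leading term of order at least $d/(\alpha\epsilon)$ and a further term of order at least $d/(\alpha^3\sqrt\epsilon)$. Their count also treats an answer from a previously tested labeler as one query, whereas ours includes every test question.

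The same method improves their result for a reliable majority, where their cost per labeled example is at least of order $1+\sqrt\epsilon\log(d/\delta)$.

**Theorem 4.2 (Informal)** *If $\alpha=\frac12+\Theta(1)$, then $\mathcal F$ can be learned in polynomial time with load $1$, no golden queries, and cost $O(1+\epsilon\log^3(\frac1\epsilon)\log\frac d\delta)$ per labeled example.*

Next, we bring the load below $1/\alpha$.

**Theorem 4.11 (Informal)** *For every load $\lambda$ between a constant times $1/\sqrt\alpha$ and $1/\alpha$, the class $\mathcal F$ can be learned with $O(1/\alpha)$ golden queries and*
$$O\Big(\frac{d}{\alpha\lambda\epsilon}\Big)+e^{O(1/(\alpha\lambda))}\,\mathrm{poly}(1/\alpha)\,\tilde O\Big(\frac1\epsilon+d\Big)$$
*queries to the crowd.*

At $\lambda=\frac1{\alpha\log(1/\alpha)}$ this algorithm runs in polynomial time, and its leading term is $O(d\log(1/\alpha)/\epsilon)$. It thus improves the earlier load and the earlier leading term together. Finally, we prove lower bounds that hold regardless of running time.

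**Theorem 5.1 (Informal)** *Let $\alpha\le\frac12$. For some class of VC dimension $d$, every learner that makes $o(1/\epsilon)$ golden queries needs $\Omega(1/\alpha)$ golden queries, load $\lambda=\Omega(1/\sqrt\alpha)$, and*
$$\Omega\Big(\Big(1+\frac1{\alpha\lambda}\Big)\frac d\epsilon+\frac{\log(1/\delta)}{\alpha\epsilon}+e^{1/(24\alpha\lambda)}\Big)$$
*queries to the crowd.*

We do not claim that the $\tilde O$ terms in our upper bounds are optimal. They contain higher powers of the logarithm than the earlier bound does.

### 1.2 Related Work

The closest work is that of Awasthi et al. (2017). To our knowledge, theirs are the best previous bounds for general classes with label queries alone. We take four ideas from them: filtering cheaply for the mistakes of a classifier, buying reliable labels only for small sets, training on a distribution that dominates the desired one, and spending golden queries where the crowd is split.

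Later papers extended the model. Heinecke and Reyzin (2019) consider labelers with classification noise. Zeng and Shen (2022) save labels for threshold functions by also asking for pairwise comparisons. Zeng and Shen (2023) allow the reliable minority to have Massart noise. They keep the three-phase boosting and the pruning of Awasthi et al., and their overhead depends on $\alpha$. We do not treat these extensions.

The load has also been studied for the task of recovering the values of a fixed set of items (Steinhardt et al., 2016; Meister and Valiant, 2018). Meister and Valiant show that load about $\log_2(1/\alpha)$ suffices, given very many labelers and a number of verified labels that grows with $1/\epsilon$. Theorem 5.1 shows that in our model such growth is unavoidable at every load up to $1/\sqrt\alpha-1$.

Our boosting step ends by retraining on a small region, as in Schapire (1990). It uses capped weights, as in Domingo and Watanabe (2000). Głuch and Urbanke (2021) use clipped votes to learn from $O((d+\log\frac1\delta)\log^9\frac1\epsilon)$ random counterexamples. We cannot afford the logarithmic factors, and we halve the error with one batch of $O(d+\log\frac1\delta)$ counterexamples. Our filter is an elimination scheme in the style of Even-Dar et al. (2006).

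Our results on load adapt tools from the approximate degree of OR (Nisan and Szegedy, 1994). These include its degree–weight trade-off (Huang and Viola, 2019) and its duality with indistinguishable distributions (Bogdanov et al., 2016). The lower bound uses Chebyshev moment matching, as in Wu and Yang (2019). We prove the versions we need.

## 2 Model and Notations

Let $D$ be a distribution over a discrete space $\mathcal X$. Let $\mathcal F$ be a class of functions $\mathcal X\to\{\pm1\}$ of VC dimension $d\ge1$, and let $f^*\in\mathcal F$ be the target. We write $\mathrm{err}(h)=\Pr_{x\sim D}[h(x)\ne f^*(x)]$. Given $\epsilon,\delta\in(0,\frac12]$, the goal is to output a classifier with error at most $\epsilon$, with probability at least $1-\delta$. Like the majority vote output by Awasthi et al., the classifier need not belong to $\mathcal F$.

A labeler is a function $g:\mathcal X\to\{\pm1\}$, and it is *perfect* if $\mathrm{err}(g)=0$. Labelers are drawn independently from a distribution $P$, under which they are perfect with probability at least a known $\alpha>0$. The learner may:

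- draw unlabeled instances from $D$;
- ask a drawn labeler for the label of a drawn instance (a *query*);
- ask for the value of $f^*$ on a drawn instance (a *golden query*);
- call an oracle $\mathcal O_{\mathcal F}$, which returns a member of $\mathcal F$ consistent with a given labeled set whenever one exists.

We write $Q$ for the number of queries, $\Gamma$ for the number of golden queries, and $\lambda$ for the load, which is the largest number of queries put to one labeler. Oracle calls and evaluations of the returned functions take unit time.

Put $m^*=(d+\ln\frac1\delta)/\epsilon$. Up to constants, this is the noise-free sample complexity of every nontrivial class (Ehrenfeucht et al., 1989; Hanneke, 2016). The *cost per labeled example* is $Q/m^*$. Throughout,
$$\ell=\Big\lceil C\ln\frac d{\alpha\epsilon\delta}\Big\rceil,\qquad \gamma=\frac1{200},\qquad m(\eta)=\Big\lceil C_0\Big(d+\ln\frac1\eta\Big)\Big\rceil,$$
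where $C_0\ge4$ and $C$ are sufficiently large absolute constants. We use the *VC bound* of Blumer et al. (1989) in the following form. For any distribution, with probability at least $1-\eta$ over a sample of size $m(\eta)$, every $f\in\mathcal F$ that agrees with $f^*$ on the sample has error at most $\gamma$ under that distribution.

An *entrance test* $T$ is a list of labeled examples. To *hire* a labeler, we draw a candidate from $P$ and ask it the questions of $T$ in order. We dismiss it at its first disagreement with $T$, and we repeat until a candidate passes. The distribution $P_T$ of a hired labeler is the *pool*. An instance $x$ is *hard* if
$$\Pr_{g\sim P_T}[g(x)\ne f^*(x)]>\tfrac13 .$$

## 3 A Baseline and a Road-map

Our baseline is the algorithm of Awasthi et al. (2017). It trains three classifiers to error $O(\sqrt\epsilon)$ and takes their majority. Whenever it meets an instance on which both labels have support $\Omega(\alpha)$, it makes a golden query, adds the example to the entrance test, and restarts. Let $m_{\epsilon,\delta}=\Omega(m^*)$ be the sample size that $\mathcal O_{\mathcal F}$ needs without noise, and let $\delta'=\Theta(\alpha\delta)$. Their bound is
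$$Q=O\Big(\frac{m_{\epsilon,\delta'}}\alpha+\frac1{\alpha\epsilon}\log\frac1{\delta'}\log\frac1{\epsilon\delta'}+\frac{m_{\sqrt\epsilon,\delta'}}{\alpha^3}\log\frac{m_{\sqrt\epsilon,\delta'}}{\delta'}\Big).$$

An example shows why one might do better. Suppose that positive instances have mass about $\epsilon$ and that every imperfect labeler always answers $-1$. Finding one positive instance takes about $1/(\alpha\epsilon)$ queries. With that instance as an entrance test, a perfect labeler can be hired for about $1/\alpha$ queries and then asked $1/\alpha$ questions. Each further correct label costs $O(1)$.

A general crowd need not have a short test that only perfect labelers pass. We instead find a test of length $O(\log\frac1\alpha)$ after which few instances are hard. Each of its questions dismisses a constant fraction of the remaining candidates, so a hire still costs $O(1/\alpha)$ queries.

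The resulting pool is noisy, but it is good enough to find the mistakes of a classifier at constant cost per instance. Section 4 shows that the rest of learning needs only $\tilde O(d)$ reliable labels. Section 4.1 shows how to obtain those labels and the entrance test, and Section 4.2 reduces the load.

## 4 An Error-Halving Algorithm

We first treat $\alpha\ge\frac23$. Here $T$ is empty and no instance is hard. So that we can reuse them later, we state the procedures and lemmas for any pool whose hard instances have mass at most $\epsilon/8$, and for any *batch size* $L\ge1$.

We use a procedure $\textsf{Certify}(S)$ that labels a list $S$ reliably. For now $L=1$, and $\textsf{Certify}$ takes the majority of $O(\ell)$ new labelers on each instance. This is wrong with probability at most $e^{-\ell}$ per instance.

**Polling:** The *vote* of a hired labeler $g$ for label $y$ on $x$ is $w\cdot\mathbf 1[g(x)=y]$, where $w$ is a weight assigned to $g$. A *plain* vote has $w=1$, and other weights appear in Section 4.1. To *poll* a list of instances $n$ times, we split it into as few groups of size at most $L$ as possible. We hire $n$ new labelers for each group and ask each of them about the whole group. Votes on different instances may be correlated, but the $n$ votes on any one instance are i.i.d.

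We call $\kappa$ a *scale* for a kind of vote at threshold $\theta\in(0,1]$ if the following holds for all $n$ and all $t,\Delta\in(0,1]$. The average $\bar Z$ of $n$ i.i.d. votes with mean $q\theta$ satisfies
$$\Pr[\bar Z\ge t\theta]\le e^{-\Delta^2n/\kappa}\ \text{ if }q\le t-\Delta,\qquad \Pr[\bar Z<t\theta]\le e^{-\Delta^2n/\kappa}\ \text{ if }q\ge t+\Delta. \tag{1}$$
By the Chernoff bound, $4/\theta$ is a scale for votes in $\{0,1\}$. By Hoeffding's inequality, $2B^2/\theta^2$ is a scale for votes in $[-B,B]$.

**Sifting:** An *item* $z$ is an instance together with one or two criteria. A criterion specifies a label, a kind of vote, and a threshold $\theta$. The *strength* $q(z)$ is the minimum, over the criteria, of the mean vote divided by $\theta$. The *score* of $z$ in a poll is the same minimum with empirical averages in place of means. Let $\kappa\ge1$ be a scale for all the criteria.

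> **Algorithm 1: $\textsf{Sift}(S)$**
>
> For $i=1,\dots,\lceil\log_8\ell\rceil$: poll the remaining items $n_i=\lceil256\kappa8^i\rceil$ times, and discard those with score below $t_i=\frac58+2^{-i-2}$.
>
> Return the surviving items.

Because the cutoffs decrease, an item that is expensive on average also has a proportionate chance of surviving. This holds even for items of intermediate strength. The following lemma is proved in Appendix A.

**Lemma 4.1.** *The probability $s(z)$ that an item $z$ survives does not depend on the other items. Moreover:*

1. *If $q(z)\ge1$ then $s(z)\ge0.9$. If $q(z)\le\frac12$ then $s(z)\le e^{-\ell}$.*
2. *The number of hires is always $O(\kappa\ell(1+|S|/L))$.*
3. *The expected number of hires is $O\big(\kappa\ell+\frac\kappa L\sum_{z\in S}(1+\ell s(z))\big)$. The term $\kappa\ell$ can be omitted if $L=1$.*

**Localization:** Suppose that $\mathrm{err}(h)\le p$. A mistake of $h$ may take $1/p$ instances to find, so we collect one small set $E$ of likely mistakes and reuse it. Every hypothesis consistent with $E$ corrects most of the mistakes of $h$, although it may make many new ones. By repeatedly training such hypotheses where their predecessors disagreed with $h$, we find a region of mass $O(p)$ that contains most of the mistakes. Constant accuracy on this region then halves the error.

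> **Algorithm 2: Learning by Halving**
>
> Let $h$ be a constant classifier. For $p=1,\frac12,\frac14,\dots$, as long as $p>\epsilon$, run the three phases below. Then return $h$.
>
> **Phase 1.** Let $b=1$ if $L=1$, and $b=\min\{L\ell,\lceil1/(5p)\rceil\}$ otherwise. Let $\rho=\min\{1,2bp\}$, $m_p=m(\delta\epsilon/p)$, and $E=\emptyset$. Repeat $\lceil2m_p/\rho\rceil$ times:
> - Draw a block of $b$ instances from $D$.
> - Sift the block. The criterion for $x$ is the plain vote for $-h(x)$ at threshold $\frac23$.
> - If exactly one item survives, add its instance to $E$.
>
> Label $E$ by $\textsf{Certify}$.
>
> **Phase 2.** Let $\tau=\log_2(1/p)+1$ and $u_0\equiv1$. For $t=1,\dots,2\tau$, let $f_t=\textsf{Fit}(u_{t-1})$ and
> $$u_t(x)=\begin{cases}\min\{1,2u_{t-1}(x)\}&\text{if }f_t(x)\ne h(x),\\ u_{t-1}(x)/4&\text{otherwise.}\end{cases}$$
> Let $R$ be the set of $x$ with $u_t(x)=1$ for at least $\tau/2$ of the times $t\in\{\tau+1,\dots,2\tau\}$.
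>
> **Phase 3.** Let $f=\textsf{Fit}(\mathbf 1_R)$. Replace $h$ by the classifier that equals $f$ on $R$ and $h$ elsewhere.
>
> **$\textsf{Fit}(u)$:** Draw $x\sim D$ and accept it with probability $(u(x)+p)/2$, until $m(e^{-\ell})$ instances are accepted. Label them by $\textsf{Certify}$. Return the output of $\mathcal O_{\mathcal F}$ on these examples together with $E$.

**Theorem 4.2 ($\alpha=\frac12+\Theta(1)$).** *There is an algorithm with load $1$ and no golden queries that, with probability $1-\delta$, runs in time $\mathrm{poly}(d,\frac1\epsilon,\log\frac1\delta)$ and returns a classifier of error at most $\epsilon$, using*
$$Q=O\big(m^*+(d+\ell)\,\ell\log^2\tfrac1\epsilon\big).$$

We call each of the following a *mishap*:

- a wrong label from $\textsf{Certify}$;
- a failure of the VC bound for a sample drawn by $\textsf{Fit}$;
- a wait of more than $\lceil2\ell/\epsilon\rceil$ draws for one acceptance in $\textsf{Fit}$.

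Each opportunity for a mishap produces one with conditional probability at most $e^{-\ell}$. There are at most $\mathrm{poly}(d,\frac1\alpha,\frac1\epsilon,\ell)$ opportunities, so for large $C$ the probability of any mishap is at most $\delta$.

In the analysis, we stop the run at the first mishap or at the first failure of the conclusion of a lemma. We show that the total failure probability is $O(\delta)$, which suffices after dividing $\delta$ by a constant. Until the run is stopped, each $f=\textsf{Fit}(u)$ agrees with $f^*$ on $E$ and satisfies
$$\mathbb E_D\big[u\cdot\mathbf 1[f\ne f^*]\big]\le\gamma\,(\mathbb E_D[u]+p). \tag{2}$$

Fix a stage $p$ that begins with $\mathrm{err}(h)\le p$. Let $V$ be the set of instances that $h$ mislabels and that are not hard. We first show that $E$ represents $V$.

**Lemma 4.3.** *With probability at least $1-3\delta\epsilon/p$, we have $|E|\le6m_p$, and every $f\in\mathcal F$ that agrees with $f^*$ on $E$ satisfies $D(V\cap\{f\ne f^*\})\le4\gamma p$.*

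*Proof.* Instances in $V$ have strength at least $1$. Instances that are neither hard nor mislabeled by $h$ have strength at most $\frac12$. By Lemma 4.1,
$$\mathbb E_{x\sim D}[s(x)]\le p+\epsilon/8+e^{-\ell}\le2p. \tag{3}$$
Hence a block contributes to $E$ with probability at most $\rho$.

Condition on a given position of the block holding $x\in V$. By a union bound over the other positions, it is the only survivor with probability at least $0.9-2p(b-1)\ge\frac12$. So the block contributes $x$ with probability at least $bD(x)/2$.

Call every contributing block *active*. Using independent coins, declare some other blocks active as well, so that each block is active with probability exactly $\rho$. These extra blocks output a dummy point on which all hypotheses agree. The outputs of the active blocks are i.i.d., and their distribution gives each $x\in V$ mass at least
$$\frac{bD(x)}{2\rho}\ge\frac{D(x)}{4p}.$$

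The number of active blocks is binomial with mean in $[2m_p,2m_p+1]$. It lies in $[m_p,6m_p]$ except with probability $2e^{-m_p/4}\le2\delta\epsilon/p$. The VC bound, applied to the first $m_p$ active outputs, completes the proof. ∎

**Lemma 4.4.** *If the conclusion of Lemma 4.3 holds and there is no mishap, the stage ends with $\mathrm{err}(h)\le p/2$.*

*Proof.* We first bound the mass of $R$. Let $U_t=\mathbb E_D[u_t]$. Wherever $f_t\ne h$, one of the two is wrong. So, pointwise,
$$u_t\le\tfrac14u_{t-1}+\mathbf 1[h\ne f^*]+2u_{t-1}\mathbf 1[f_t\ne f^*].$$
By (2),
$$U_t\le\tfrac14U_{t-1}+p+2\gamma(U_{t-1}+p)\le\tfrac12U_{t-1}+2p.$$
Hence $U_t\le2^{-t}+4p\le5p$ for $t\ge\tau$. On $R$ we have $\sum_{t=\tau+1}^{2\tau}u_t\ge\tau/2$, so Markov's inequality gives $D(R)\le10p$.

Next we show that $R$ contains most of $V$. Fix $x\in V$, and let $e(x)$ be the number of $t\le2\tau$ with $f_t(x)\ne f^*(x)$. The depth $-\log_2u_t(x)$ starts at $0$. It rises by $2$ when $f_t$ is wrong on $x$. Otherwise it falls by $1$, unless it is already $0$. There are $e(x)$ rises, and therefore at most $2e(x)$ falls.

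Every step that ends at positive depth is a rise or a fall, so there are at most $3e(x)$ such steps. If $x\notin R$ there are more than $\tau/2$ of them, and so $e(x)>\tau/6$. Lemma 4.3 applies to every $f_t$ and gives $\sum_{x\in V}D(x)e(x)\le8\tau\gamma p$. Therefore $D(V\setminus R)\le48\gamma p$.

A mistake of the new classifier is a hard instance, a point of $V\setminus R$, or a mistake of $f$ in $R$. By (2), the last kind has mass at most $11\gamma p$. The total is at most $p/8+59\gamma p<p/2$. ∎

It remains to bound the cost of finding the sets $E$.

**Lemma 4.5.** *With probability at least $1-2\delta$, the calls to $\textsf{Sift}$ in Algorithm 2 hire*
$$O\big(m^*/L+(d+\ell)\,\ell\log\tfrac1\epsilon+\ell^3\big)$$
*labelers in total. The term $\ell^3$ can be omitted if $L=1$.*

*Proof.* Here $\kappa=6$. We have $m_p=O(d+\ell)$. Since $p$ ranges over powers of two above $\epsilon$,
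$$\sum_p\frac{m_p}p=O\Big(\sum_p\frac{d+\ln(1/\delta)+\ln(p/\epsilon)}p\Big)=O(m^*).$$

Suppose that $L>1$. Then $b\le L\ell$ and $bp\le\frac65$. By Lemma 4.1 and (3), a block uses $O(\ell)$ hires in conditional expectation and $O(\ell^2)$ hires always. Stage $p$ has $O(m_p+m_p/(pL\ell))$ blocks.

Suppose that $L=1$. A block then uses $O(1+\ell p)$ hires in conditional expectation and $O(\ell)$ hires always. Stage $p$ has $O(m_p/p)$ blocks.

In both cases, the conditional expectations in stage $p$ sum to $O(m_p\ell+m_p/(pL))$. We sum over $p$ and apply Lemma D.1. This adds $O(\ell^3)$ in the first case and $O(\ell^2)$ in the second. ∎

**Proof of Theorem 4.2.** Let $\alpha\ge\frac23$ and run Algorithm 2 with $L=1$. The failure probabilities in Lemma 4.3 sum to at most $6\delta$. By Lemma 4.4 and induction, the final error is at most $\epsilon$.

There are $O(\log^2\frac1\epsilon)$ calls to $\textsf{Certify}$, each on $O(d+\ell)$ instances. Every labeler answers one query, so Lemma 4.5 gives the bound on $Q$. The classifier $h$, the weights $u_t$ and the regions $R$ are all computed from $O(\log^2\frac1\epsilon)$ oracle outputs, so the running time is polynomial.

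For a constant $\alpha\in(\frac12,\frac23)$, replace each labeler by the majority of a committee of $O(1)$ new labelers. A large enough committee is perfect with probability at least $\frac23$. ∎

### 4.1 The Case of Any $\alpha$

When perfect labelers are a minority, we need a new $\textsf{Certify}$, and we need a pool with few hard instances. We keep two separate lists. The entrance test $T$ holds examples that eliminate a constant fraction of the pool. A longer list $K$ holds the answers to golden queries, each of which may eliminate very few labelers.

We call $j=|T|$ the *level* and put $\beta_j=(6/5)^j\alpha$. This will be a lower bound on the perfect fraction of the pool. The list $K$ is emptied whenever the level changes. The algorithm aborts if $|K|$ reaches $G=\lceil8/\alpha\rceil$.

**Vetting:** For a *vetted* vote, we ask the hired labeler all the questions in $K$. Its weight is $1$ if it agrees with all the recorded answers, and $0$ otherwise. Let $v_K(x,y)$ be the mean vetted vote for $y$ on $x$. We take $L=\lceil1/\alpha\rceil$.

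The lemmas below use only that $L\le\lceil1/\alpha\rceil$, that vetting takes $O(1/\alpha)$ questions, and the three properties listed next. In stating them, we assume that $K$ is correctly labeled, that $|K|\le G$, and that at least a $\beta_j$ fraction of the pool is perfect.

- **(V1)** $v_K(x,f^*(x))\ge\beta_j$ for every $x$ in the support of $D$.
- **(V2)** If $K$ lists $x_1,\dots,x_t$ and $K_i$ is its prefix of length $i$, then $\sum_{i=1}^tv_{K_{i-1}}(x_i,-f^*(x_i))\le\frac32$.
- **(V3)** Vetted votes have a scale $\kappa_j$ at threshold $\beta_j$, with $1\le\kappa_j\le(5/6)^j\kappa_0$ and $\kappa_0\ge L$.

For the weights just defined, (V1) holds because perfect labelers have weight $1$. The $i$th term in (V2) is the probability that $x_i$ is a labeler's first mistake in $K$, so the sum is at most $1$. Property (V3) holds with $\kappa_j=4/\beta_j$.

**Screening:** On a hard instance, one label has plain support above $\frac13$ and the opposite label has vetted support at least $\beta_j$. We sift for this pattern. Finding it lets us extend either $T$ or $K$. The search does not involve $\mathcal F$, and it becomes geometrically cheaper as the level rises.

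> **Algorithm 3: Screening and Halving for Any $\alpha$**
>
> **Phase 0.** Start with $T$ and $K$ empty. At level $j$, end this phase if $\beta_j\ge\frac23$. Otherwise run up to
> $$M_j=\Big\lceil32\max\Big\{1,\frac1{L\ell\epsilon}\Big\}\ln\frac{2^{j+1}}\delta\Big\rceil$$
> trials of the following form.
> - Draw $L\ell$ independent pairs $(x,y)$, with $x\sim D$ and $y$ uniform in $\{\pm1\}$.
> - Sift them with two criteria: the plain vote for $-y$ at threshold $\frac13$, and the vetted vote for $y$ at threshold $\beta_j$.
> - Certify the survivors. If some survivor $(x,y)$ receives the label $y$, append one such pair to $T$, empty $K$, and move to level $j+1$.
>
> If all $M_j$ trials finish without a change of level, end this phase.
>
> **Learning.** Run Algorithm 2 with the final pool $P_T$ and the procedure below.
>
> **$\textsf{Certify}(S)$:** Split $S$ into $\lceil|S|/L\rceil$ groups of size at most $L$, and handle the groups in turn.
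> - Poll the group $\lceil64\kappa_j\ell\rceil$ times with vetted votes. Call a label of an instance *supported* if its average vote is at least $3\beta_j/8$.
> - If some instance has both labels supported, make a golden query on one such instance, append the example to $K$, and poll the group again.
> - Otherwise, give each instance its supported label, or an arbitrary label if it has none.

**Theorem 4.6 (Any $\alpha$).** *With probability $1-\delta$, Algorithm 3 runs in time $\mathrm{poly}(d,\frac1\alpha,\frac1\epsilon,\log\frac1\delta)$ and returns a classifier of error at most $\epsilon$. It uses at most $36/\alpha$ golden queries, load $O(1/\alpha)$, and*
$$Q=O\Big(\frac d\epsilon+\frac{\log(1/\delta)}{\alpha\epsilon}+\frac{d\,\ell\log^2(1/\epsilon)}\alpha+\frac{\ell^4}{\alpha^3}\Big)$$
*queries, including all entrance and vetting questions. If $\epsilon\le\alpha^2/\ell^4$, the first two terms dominate. If also $d\ge\frac1\alpha\log\frac1\delta$, the cost per labeled example is an absolute constant.*

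We add two kinds of mishap:

- In a poll of $\textsf{Certify}$, a label with $v_K\ge\beta_j/2$ is unsupported, or a label with $v_K\le\beta_j/4$ is supported.
- In Phase 0, an item of strength at most $\frac12$ survives.

Each has probability at most $e^{-\ell}$ per opportunity, by (1) with $\Delta=\frac18$ and by Lemma 4.1, respectively. The cap on $|K|$ keeps the number of opportunities polynomial. So the probability of any mishap is still at most $\delta$.

Call a trial of Phase 0 *busy* if it has a survivor.

**Lemma 4.7.** *Until the first mishap, the following statements hold.*

1. *All certified labels are correct. Each entry of $T$ is answered wrongly by more than $\frac16$ of the labelers who pass the earlier entries. At level $j$, at least a $\beta_j$ fraction of the pool is perfect.*
2. *At most $6/\beta_j$ golden queries are made at level $j$. Hence the algorithm does not abort, and $\Gamma\le36/\alpha$.*
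3. *There are $O(1/\alpha)$ busy trials.*

*Proof.* We prove part 1 by induction on the level. By (V1), the true label is supported in every poll of $\textsf{Certify}$, so certified labels are correct. A pair $(x,y)$ appended to $T$ therefore has $y=f^*(x)$. Its strength exceeds $\frac12$, so more than $\frac16$ of the pool answers $-y$. Removing these labelers multiplies the perfect fraction by at least $\frac65$.

A golden query on $x$ requires the false label to be supported, which implies $v_K(x,-f^*(x))>\beta_j/4$. By (V2), this happens at most $6/\beta_j<G$ times at level $j$. Summing over the levels gives part 2.

Consider a busy trial. If a survivor $(x,y)$ has $y=f^*(x)$, the level rises. Otherwise some survivor has $v_K(x,-f^*(x))>\beta_j/2$. In that case $\textsf{Certify}$ makes a golden query, because if $K$ were unchanged when it polled $x$, both labels would be supported. There are $O(1+\log\frac1\alpha)$ levels, so part 3 follows from part 2. ∎

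**Lemma 4.8.** *The probability that Phase 0 ends without a mishap and leaves hard instances of mass above $\epsilon/8$ is at most $\delta$.*

*Proof.* If $\beta_j\ge\frac23$, no instance is hard. Suppose that the hard instances have mass above $\epsilon/8$ at level $j$. A drawn pair has $x$ hard and $y=f^*(x)$ with probability above $\epsilon/16$. By (V1), such a pair has strength at least $1$.

Given the past, a trial therefore has such a pair among its survivors with probability at least
$$0.9\,(1-e^{-L\ell\epsilon/16})\ge\tfrac1{32}\min\{1,L\ell\epsilon\}.$$
When it does, either the level rises or a mishap occurs. The probability that neither happens in $M_j$ trials is at most $\delta2^{-j-1}$. We sum over $j$. ∎

**Lemma 4.9.** *With probability $1-O(\delta)$, Algorithm 3 returns a classifier of error at most $\epsilon$, and*
$$Q=O\Big(\frac d{\alpha L\epsilon}+\frac{\kappa_0}{\alpha L}\,A\Big),\qquad\text{where}\quad A=\frac{\log(1/\delta)}\epsilon+d\,\ell\log^2\frac1\epsilon+\frac{\ell^4}{\alpha^2}.$$

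*Proof.* By Lemmas 4.7 and 4.8, we may apply Lemmas 4.3–4.5 to the final pool. This gives the error bound. We now count hires, and then queries.

*Sifting in Phase 0.* A trial has at most $L\ell$ survivors, and it has none unless it is busy. By Lemma 4.1, a trial at level $j$ always uses $O(\kappa_0\ell^2)$ hires, and in conditional expectation it uses
$$O\big(\kappa_j\ell+\kappa_0\ell^2\Pr[\text{busy}\mid\text{past}]\big).$$
By (V3),
$$\sum_jM_j\kappa_j\ell=O\Big(\kappa_0\Big(\ell+\frac1{L\epsilon}\Big)\log\frac1\delta\Big).$$
By Lemmas 4.7 and D.1, the conditional probabilities of being busy sum to $O(\frac1\alpha+\log\frac1\delta)$. A second application of Lemma D.1 bounds these hires by
$$O\Big(\kappa_0\Big(\frac{\log(1/\delta)}{L\epsilon}+\frac{\ell^2}\alpha+\ell^3\Big)\Big).$$

*Certifying.* One poll of a group uses $O(\kappa_0\ell)$ hires. A busy trial has at most $\ell$ groups. Each of the $O(\log^2\frac1\epsilon)$ calls from Algorithm 2 has $O(1+(d+\ell)/L)$ groups. Each golden query causes one extra poll. The total number of hires is
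$$O\Big(\kappa_0\Big(\frac{\ell^2}\alpha+\Big(1+\frac{d+\ell}L\Big)\ell\log^2\frac1\epsilon\Big)\Big).$$

We add the hires of Lemma 4.5 and use $L\le\kappa_0$ and $L\le2/\alpha$. The whole algorithm makes
$$H=O\Big(\frac d{L\epsilon}+\frac{\kappa_0}LA\Big)$$
hires.

*From hires to queries.* A labeler answers $O(1/\alpha)$ questions after being hired, so it remains to count entrance questions. Each candidate is hired with conditional probability at least $\alpha$. By Lemma D.1, there are $O((H+\log\frac1\delta)/\alpha)$ candidates.

By Lemma 4.7, each entrance question dismisses its candidate with conditional probability above $\frac16$. By Lemma D.1 again, the number of entrance questions is at most $12$ times the number of dismissals, plus $O(\log\frac1\delta)$. Hence $Q=O((H+\log\frac1\delta)/\alpha)$. ∎

**Proof of Theorem 4.6.** Apply Lemma 4.9 with $L=\lceil1/\alpha\rceil$ and $\kappa_0=4/\alpha$. Lemma 4.7 bounds the golden queries. A labeler answers at most $|T|+G+L=O(1/\alpha)$ questions. The running time is polynomial, as in the proof of Theorem 4.2. ∎

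### 4.2 The Case of a Smaller Load

The load of Algorithm 3 cannot be reduced by lowering $L$ alone, because vetting asks all of $K$. We instead ask a random part of $K$. A labeler with few mistakes will then often go undetected. However, (V2) only needs the expected weight of a labeler with $s$ mistakes to be nonnegative and summable over $s$. We achieve this by allowing the realized weights to be negative. The next lemma is proved in Appendix B.

**Lemma 4.10.** *Let $k\ge1$ and $L\ge2k$ be integers. There are efficiently computable numbers $a_0,\dots,a_L\in[-49^k,49^k]$ such that $\psi(u)=\mathbb E_{J\sim\mathrm{Bin}(L,u)}[a_J]$ satisfies*
$$\psi(0)=1\qquad\text{and}\qquad0\le\psi(u)\le\Big(\frac8{kLu}\Big)^2\quad\text{for }0<u\le1.$$

**Theorem 4.11 (Any load).** *There is an absolute constant $C_1$ such that the following holds whenever $C_1/\sqrt\alpha\le\lambda\le1/\alpha$. With probability $1-\delta$, a variant of Algorithm 3 returns a classifier of error at most $\epsilon$ using load at most $\lambda$, at most $36/\alpha$ golden queries, and*
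$$Q=O\Big(\frac d{\alpha\lambda\epsilon}\Big)+\frac{e^{O(1/(\alpha\lambda))}}{\alpha^3}\Big(\frac{\log(1/\delta)}\epsilon+d\,\ell\log^2\frac1\epsilon+\frac{\ell^4}{\alpha^2}\Big).$$
*Its running time is polynomial in this bound.*

*Proof.* Let $L=\lfloor\lambda/3\rfloor$ and $k=\lceil16G/L\rceil=O(1/(\alpha\lambda))$. For large $C_1$ we have $L\ge8\sqrt G$, which implies $L\ge2k$. We also have $|T|\le1+\log_{6/5}(1/\alpha)\le\lambda/3$.

Regard $K$ as filling the first $|K|$ of $G$ slots. To vet a labeler, choose $L$ slots independently and uniformly, and ask the question in each chosen slot that is filled. If $J$ answers are wrong, counted with multiplicity, assign the weight $a_J$. The load is at most $|T|+2L\le\lambda$.

Let $s_K(g)$ be the number of entries of $K$ on which $g$ is wrong. Then
$$v_K(x,y)=\mathbb E_{g\sim P_T}\big[\psi(s_K(g)/G)\,\mathbf 1[g(x)=y]\big].$$
Property (V1) follows from $\psi(0)=1$ and $\psi\ge0$.

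For (V2), fix $g$. It contributes to the $i$th term only if it is wrong on $x_i$, and in that case its number of mistakes rises by one. Since $kL\ge16G$, its total contribution is at most
$$\sum_{s=0}^{G-1}\psi(s/G)\le1+\sum_{s\ge1}\frac1{4s^2}<\frac32 .$$

Property (V3) holds with $\kappa_j=2\cdot49^{2k}/\beta_j^2$. Lemmas 4.7 and 4.9 now give the theorem. ∎

## 5 Lower Bounds

Let $\mathcal F_d$ consist of the functions on $\mathbb N$ that are positive on at most $d$ points. It has VC dimension $d$ and a trivial consistency oracle. We let the learner know $D$ and query any point. We treat $Q$, $\Gamma$ and $\lambda$ as limits that hold on every run. This loses no generality, since a learner can be stopped before it exceeds them.

**Theorem 5.1.** *Let $\alpha\le\frac12$, $\delta\le\frac18$ and $\epsilon\le\frac1{100}$. Suppose that an algorithm learns $\mathcal F_d$ to error $\epsilon$ with probability $1-\delta$, for every distribution, every target, and every crowd whose perfect fraction is at least $\alpha$. If $\Gamma\le\frac1{500\epsilon}$, then:*

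1. $\Gamma\ge\frac78\lfloor1/\alpha\rfloor-1$;
2. $Q=\Omega\big((1+\frac1{\alpha\lambda})\frac d\epsilon+\frac{\log(1/\delta)}{\alpha\epsilon}\big)$;
3. $\lambda>1/\sqrt\alpha-1$;
4. $Q=\Omega(e^{1/(24\alpha\lambda)})$.

Thus, for $\alpha\le\frac12$, $\delta\le\frac18$ and $\epsilon\le\alpha^2/\ell^4$, Theorem 4.6 is optimal up to constants in both $Q$ and $\Gamma$. Its load is also of the smallest order that permits constant cost per labeled example. Theorem 4.11 has the optimal coefficient of $d/\epsilon$ and reaches the smallest possible order of load. Finally, taking $\epsilon=\alpha^2$ for small $\alpha$ in part 4 shows that polynomial $Q$ with $\Gamma=O(1/\alpha)$ requires $\lambda=\Omega(\frac1{\alpha\log(1/\alpha)})$. Theorem 4.11 attains this as well.

Parts 3 and 4 use crowds that look alike to a learner with small load. Let $e_i$ be the function that is positive only at $i$. The following lemma is proved in Appendix C.

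**Lemma 5.2.** *Let $n,k\ge1$ be integers and let $\rho\in(0,1]$. There are distributions $P_0,P_1,\dots,P_n$ over labelers on $[n]$ such that the following holds for each $i\in[n]$.*

- *$P_i(e_i)\ge\rho/k^2$.*
- *For any decision tree of depth at most $\lambda$ that queries a labeler, the distributions of its leaf under $P_0$ and $P_i$ have total variation distance at most $e^{-k+2e\rho\lambda}$. They are equal if $\lambda<k$.*

**Proof of Theorem 5.1.** Let $n=\lceil1/\epsilon\rceil-1$, so that $\Gamma+1\le n/2$. In the *singleton problem* of size $n'\le n$, the distribution $D$ is uniform on $[n']$ and the target is $e_i$ for a uniform $i\in[n']$. Since $1/n'>\epsilon$, success requires labeling all of $[n']$ correctly.

If the crowd does not depend on $i$, the success probability is at most $(\Gamma+1)/n'$. To see this, fix all randomness other than $i$, and consider the run in which every golden answer is $-1$. The real run can succeed only if this run makes a golden query on $i$ or outputs $e_i$.

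*Part 1.* Take $n'=\min\{n,\lfloor1/\alpha\rfloor\}$ and let $P$ be uniform on $e_1,\dots,e_{n'}$. Then $\Gamma+1\ge\frac78n'$. Since $\Gamma+1\le n/2$, we must have $n'=\lfloor1/\alpha\rfloor$.

*Part 2.* Let each labeler equal the target with probability $\alpha$, and be identically $-1$ otherwise.

For the term involving $\delta$, use the singleton problem of size $n$. Fix the learner's coins and its unlabeled sample, and consider the run in which all answers are $-1$. Fewer than $n/4$ points are queried more than $4Q/n$ times. At most $n/2$ points $i$ receive a golden query or have $e_i$ as the output. If the target is any of the other points, the real run follows this run and fails with probability at least $(1-\alpha)^{4Q/n}$. Therefore
$$\delta\ge\tfrac14(1-\alpha)^{4Q/n}\ge\tfrac14e^{-8\alpha Q/n},$$
which gives $Q=\Omega(\log(1/\delta)/(\alpha\epsilon))$.

For the term involving $d$, let $D$ be uniform on $d$ groups of $n_0=\lfloor1/(8\epsilon)\rfloor$ points each. The target has one positive point in each group, chosen uniformly and independently. Call a query *truthful* if it is golden or is put to a perfect labeler, and let $N$ be the expected number of truthful queries. At most $Q$ labelers are queried, and each new one is perfect with probability $\alpha$. Hence
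$$N\le\Gamma+\min\{1,\alpha\lambda\}\,Q.$$

Fix a group, and fix all randomness except the position of its positive point. Consider the run in which all answers in this group are $-1$. With probability at least $\frac34-\frac1{n_0}\ge\frac12$, the positive point avoids that run's first $\lfloor n_0/4\rfloor$ truthful queries in the group, and that run's output is wrong on the group. On this event, the real run either makes more than $n_0/4$ truthful queries in the group or mislabels one of its points.

A successful output mislabels at most $d/8$ points. So the expected number of groups with a mislabeled point is at most $d/8+\delta d\le d/4$. Summing over the groups gives $d/4+4N/n_0\ge d/2$, that is, $N\ge dn_0/16$. Since $\Gamma\le n_0/32$, we obtain $\min\{1,\alpha\lambda\}\,Q\ge dn_0/32$.

*Parts 3 and 4.* Use the singleton problem of size $n$, with the crowd $P_i$ of Lemma 5.2 when the target is $e_i$. This crowd is admissible if $\alpha\le\rho/k^2$. Replace the at most $Q$ queried labelers, one at a time, by draws from $P_0$. With everything else fixed, the learner accesses any one labeler through a decision tree of depth at most $\lambda$. So if $\eta$ is the distance bound from Lemma 5.2,
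$$\tfrac78\le\frac{\Gamma+1}n+Q\eta\le\tfrac12+Q\eta. \tag{4}$$

If $\alpha\le1/(\lambda+1)^2$, we may take $k=\lambda+1$ and $\rho=1$. Then $\eta=0$, contradicting (4). This proves part 3.

For part 4, let $k=\lfloor1/(12\alpha\lambda)\rfloor$. If $k=0$, the claim follows from $Q\ge1$. Otherwise take $\rho=k/(12\lambda)$, so that $\alpha\le\rho/k^2$. Part 3 gives $1/\alpha<4\lambda^2$, and hence $\rho\le1$. Now $\eta\le e^{-k/2}$, and (4) gives $Q\ge\frac38e^{k/2}$. ∎

## A Proof of Lemma 4.1

Given the earlier rounds, a remaining item receives $n_i$ i.i.d. votes for each criterion, however the items are grouped. Its probability of passing round $i$ therefore depends only on the item and on $i$. The survival probability $s(z)$ is the product of these probabilities.

Let $q=q(z)$ and $\Delta_i=t_i-t_{i+1}=2^{-i-3}$. Then $\Delta_i^2n_i/\kappa\ge2^{i+2}$. By (1):

- (a) if $q\ge t_i+\Delta_i$, the item fails round $i$ with probability at most $2\exp(-2^{i+2})$;
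- (b) if $q\le t_{i+1}$, the item passes round $i$ with probability at most $\exp(-2^{i+2})$.

The bounds in (a) sum to less than $0.1$, so $q\ge1$ implies $s(z)\ge0.9$. If $q\le\frac12$, apply (1) with $\Delta=\frac18$ to the last round, where $n_i\ge256\kappa\ell$. This gives $s(z)\le e^{-\ell}$ and proves part 1.

If $N_i$ items enter round $i$, the round uses $n_i\lceil N_i/L\rceil\le n_i+n_iN_i/L$ hires. When $L=1$ it uses exactly $n_iN_i$. Since $\sum_in_i=O(\kappa\ell)$, part 2 follows. For part 3, it suffices to show that
$$\sum_in_i\Pr[z\text{ enters round }i]=O(\kappa+\kappa\ell s(z)).$$

Let $a\ge1$ be the least integer with $t_a\le q$, or $a=\infty$ if there is none. For $3\le i\le a$ we have $q<t_{i-1}$. By (b) applied to round $i-2$, the item enters round $i$ with probability at most $\exp(-2^i)$. So the rounds $i\le a$ contribute at most
$$n_1+n_2+\sum_{i\ge3}n_i\exp(-2^i)=O(\kappa).$$

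For $i>a$ we have $q\ge t_{i-1}\ge t_i+\Delta_i$. By (a), an item that enters round $a+1$ survives with probability at least $0.9$. It therefore enters that round with probability at most $s(z)/0.9$. The rounds $i>a$, if there are any, contribute $O(\kappa\ell s(z))$. ∎

## B Proof of Lemma 4.10

Let $\mathcal T_k$ be the Chebyshev polynomial with $\mathcal T_k(\cos\theta)=\cos k\theta$. Define
$$\phi(z)=\frac{1-\mathcal T_k(1-2z)}{2k^2z},\qquad\text{so that}\qquad\phi(\sin^2\theta)=\frac{\sin^2k\theta}{k^2\sin^2\theta}. \tag{5}$$
This is a polynomial of degree $k-1$ with $\phi(0)=1$.

We have $|\mathcal T_k(t)|\le1$ for $|t|\le1$, and $|\mathcal T_k(t)|\le(2|t|)^k$ otherwise. Hence
$$|k^2z\,\phi(z)|\le(1+4z)^k\qquad\text{for all }z\ge0. \tag{6}$$
By the recurrence $\mathcal T_{k+1}(t)=2t\,\mathcal T_k(t)-\mathcal T_{k-1}(t)$, the absolute values of the coefficients of $\mathcal T_k(1-2z)$ sum to at most $7^k$. The same is then true of $\phi$. Writing $\phi(z)^2=\sum_{j=0}^{2k-2}c_jz^j$, we get $|c_j|\le49^k$.

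Set
$$a_j=c_j\Big(\frac L{8k}\Big)^j\Big/\binom Lj\quad\text{for }j\le2k-2,$$
and $a_j=0$ for larger $j$. For $1\le j\le2k-2$ we have $\binom Lj\ge(L/j)^j\ge(L/2k)^j$, so $|a_j|\le49^k$. Also $\psi(0)=a_0=1$ and $\psi(1)=a_L=0$.

For $0<u<1$, put $z=\frac{Lu}{8k(1-u)}$. Then
$$\psi(u)=\sum_ja_j\binom Lju^j(1-u)^{L-j}=(1-u)^L\phi(z)^2\ge0.$$
Since $L/(2k)\ge1$, Bernoulli's inequality gives
$$(1-u)^{-L}=(1+8kz/L)^L\ge(1+4z)^{2k}.$$
Together with (6), this yields $\psi(u)\le(k^2z)^{-2}\le(8/(kLu))^2$. ∎

## C Proof of Lemma 5.2

Let $z_j=\sin^2\frac{j\pi}{2k}$ for $j=1,\dots,k$. By Lagrange interpolation, every polynomial $r$ of degree less than $k$ satisfies
$$r(0)=\sum_{j\text{ odd}}b_jr(z_j)-\sum_{j\text{ even}}b_jr(z_j),\qquad b_j=\prod_{i\ne j}\frac{z_i}{|z_i-z_j|}>0. \tag{7}$$
By (5), $\phi(z_j)$ equals $1/(k^2z_j)$ for odd $j$ and $0$ for even $j$. Taking $r=\phi$ in (7) shows that $\sum_{j\text{ odd}}b_j/(k^2z_j)=1$.

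Define two measures on $[0,\rho]$.

- The probability measure $\mu$ has mass $b_j/(k^2z_j)$ at $\rho z_j$ for each odd $j$.
- The measure $\nu$ has mass $\rho/k^2$ at $0$, and mass $\rho b_j/k^2$ at $\rho z_j$ for each even $j$.

Applying (7) to $z\mapsto r(\rho z)$ gives
$$\int r(s)\,s\,d\mu(s)=\int r(s)\,d\nu(s)\qquad\text{whenever }\deg r<k. \tag{8}$$

Under $P_0$, draw $s\sim\mu$ and make each label positive independently with probability $s$. Under $P_i$, draw the pair $(g(i),s)$ from the measure that equals $(1-s)\,d\mu$ on $\{g(i)=-1\}$ and $d\nu$ on $\{g(i)=+1\}$. This is a probability measure, by (8) with $r=1$. Then make each other label positive independently with probability $s$. The atom of $\nu$ at $0$ gives $P_i(e_i)\ge\rho/k^2$.

Consider a decision tree of depth at most $\lambda$, which we may assume repeats no query. A leaf that requires $g(i)=-1$ has the same probability under $P_0$ and $P_i$. The other leaves form the tree obtained by fixing $g(i)=+1$. Suppose that such a leaf requires $a$ positive and $c$ negative answers on points other than $i$. Its probabilities under $P_0$ and $P_i$ differ by
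$$\int s^a(1-s)^c\,d\sigma(s),\qquad d\sigma=s\,d\mu-d\nu.$$
If $\lambda<k$, this is zero by (8).

In general, the moments of $\sigma$ of order less than $k$ vanish, and its $j$th moment has absolute value at most $2\rho^j$. So $|\int s^jd\sigma|\le2e^{-k}(e\rho)^j$ for every $j\ge0$. Expanding $(1-s)^c$, we bound the absolute difference at the leaf by
$$2e^{-k}(e\rho)^a(1+e\rho)^c.$$
By induction on the depth, the sum of $(e\rho)^a(1+e\rho)^c$ over the leaves is at most $(1+2e\rho)^\lambda$. The total variation distance is half the sum of the absolute differences, so it is at most $e^{-k+2e\rho\lambda}$. ∎

## D A Probability Lemma

The following bound is standard.

**Lemma D.1.** *Let $X_1,X_2,\dots\in[0,M]$ be an adapted sequence, and let $\mu_t$ be the conditional expectation of $X_t$ given the past. With probability at least $1-2\delta$, simultaneously for all $n$,*
$$\sum_{t\le n}X_t\le2\sum_{t\le n}\mu_t+M\ln\frac1\delta\qquad\text{and}\qquad\sum_{t\le n}\mu_t\le2\sum_{t\le n}X_t+2M\ln\frac1\delta .$$

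*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp\big(\sum_{t\le n}(X_t-2\mu_t)/M\big)$ and $\exp\big(\sum_{t\le n}(\mu_t/2-X_t)/M\big)$ are nonnegative supermartingales that start at $1$. By the maximal inequality, each of them ever exceeds $1/\delta$ with probability at most $\delta$. ∎
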